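# Near-Optimal Approximation Bounds for Incomplete Multiple Kernel Alignment Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Incomplete multiple kernel alignment (MKA) maximization clusters $n$ samples into $k$ groups by jointly optimizing orthogonal kernel imputations, kernel weights and a partition matrix. Its existing solver has no guarantee on the objective value, and better solvers have been proposed as future work. We determine, almost exactly, how good an efficient solver can be in the worst case when the number of views is unrestricted. For every fixed $k\ge2$, approximating the optimum within any constant factor below $k$ is NP-hard. This holds even for centered, unit-diagonal, rank-one kernels that each miss only a constant number of samples. Conversely, rounding a convex relaxation achieves the factor $k+1+O(1/k)$. When $k$ is part of the input, a randomized rounding achieves $(1+o(1))\ln n$, while the Exponential Time Hypothesis excludes $c\log n/(\log\log n)^3$ for some $c>0$.

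**Index Terms**—multiple kernel clustering, incomplete kernels, kernel alignment maximization, hardness of approximation

## 1 Introduction

Multiple kernel alignment (MKA) scores a clustering by its agreement with a weighted combination of base kernels. SimpleMKKM [2] minimizes this score over the weights and maximizes it over the partition matrix. With complete kernels this is a convex problem in the weights, so its optimal value can be computed efficiently.

In many applications some views of a sample are missing. Following the one-stage approach of [3], Liu [1] treats the missing entries as additional variables and parameterizes them by matrices with orthonormal columns. The resulting max-min-max problem is solved by alternating between imputation and clustering. The method performs well on benchmarks, but its objective value is not compared with the optimum, and [1] names a better tri-level solver as future work. We are not aware of any earlier approximation guarantee or hardness result for this problem.

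In this paper, we show how far any such solver can go. The results are worst-case statements about the objective of [1], with the number of views allowed to grow.

| Setting | Achievable factor | Unachievable factor |
|---|---|---|
| Fixed $k\ge2$ | $k+\left(\frac{k}{k-1}\right)^2$ (Theorem 1) | $k-\varepsilon$, if P $\ne$ NP (Theorem 3) |
| $k$ part of the input | $(1+o(1))\ln n$, randomized (Theorem 2) | $c\log n/(\log\log n)^3$, under ETH (Theorem 4) |

Both sides rest on one observation. The best imputation of a rank-one kernel rewards a partition for placing the missing samples of that view in a *single* cluster. A convex relaxation sees only their total weight over all $k$ clusters. We show that this factor of $k$ is essentially all that the relaxation loses, and that recovering it is NP-hard.

Section 2 reviews the formulation and related work. Section 3 presents the algorithms. Section 4 proves the lower bounds, using Label Cover instances that are built in Section 5. Section 6 concludes.

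## 2 Related Work

### 2.1 SimpleMKKM

Given positive semidefinite (PSD) matrices $\mathbf K_1,\dots,\mathbf K_m\in\mathbb R^{n\times n}$, SimpleMKKM [2] solves

$$\min_{\boldsymbol\gamma\in\Delta}\ \max_{\mathbf H\in\mathbb R^{n\times k},\ \mathbf H^\top\mathbf H=\mathbf I_k}\ \sum_{p=1}^m\gamma_p^2\langle\mathbf K_p,\mathbf H\mathbf H^\top\rangle,\tag{1}$$

where $\Delta$ is the probability simplex.

### 2.2 Incomplete MKA Maximization

Suppose that view $p$ observes the samples in $O_p$ and misses those in $U_p=[n]\setminus O_p$. Its observed kernel is a nonzero PSD matrix $\mathbf K_p^{(oo)}$. The work in [1] completes it as

$$\mathbf K_p(\mathbf W_p)=\begin{pmatrix}\mathbf K_p^{(oo)}&\mathbf K_p^{(oo)}\mathbf W_p\\ \mathbf W_p^\top\mathbf K_p^{(oo)}&\mathbf W_p^\top\mathbf K_p^{(oo)}\mathbf W_p\end{pmatrix},\qquad \mathbf W_p^\top\mathbf W_p=\mathbf I_{|U_p|}.\tag{2}$$

Feasibility requires $|U_p|\le|O_p|$, which we assume. Let $\mathcal J(\mathbf W)$ be the value of Eq. (1) for these kernels. The problem studied here, which is Eq. (9) of [1], is

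$$\mathrm{OPT}=\max_{\mathbf W=(\mathbf W_1,\dots,\mathbf W_m)}\mathcal J(\mathbf W).\tag{3}$$

An algorithm *achieves the factor $\rho$* if it returns a feasible $\mathbf W$ with $\mathcal J(\mathbf W)\ge\mathrm{OPT}/\rho$, in expectation if it is randomized.

### 2.3 Approximability of Related Problems

Khot and Naor [4] give sharp approximation thresholds, under the Unique Games Conjecture, for discrete clustering with one complete kernel. Lai, Lim and Ye [5] prove NP-hardness of quadratic optimization over Grassmann and Stiefel manifolds.

The closest result in form is that of Peregudin [6], who determines sharp thresholds for power means of the determinant scores $\det(\mathbf H^\top\mathbf K_p\mathbf H)^{1/k}$. The scores in Eq. (3) depend instead on leading eigenvalues of principal submatrices, and mixtures of projections are allowed. Eq. (3) is also related to the hitting subspace problem, whose fractional version is studied by Hirai [7]. These works do not treat Eq. (3).

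## 3 Approximating Incomplete MKA Maximization

### 3.1 The Proposed Relaxation

Define
$$\mathcal F=\{\mathbf P:\mathbf 0\preceq\mathbf P\preceq\mathbf I_n,\ \mathrm{Tr}\,\mathbf P\le k\},\qquad a_p(\mathbf W_p,\mathbf P)=\langle\mathbf K_p(\mathbf W_p),\mathbf P\rangle .$$
Let $\mathcal H(a_1,\dots,a_m)=(\sum_p1/a_p)^{-1}$, with value zero if some $a_p=0$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

**Lemma 1.** $\mathcal J(\mathbf W)=\max_{\mathbf P\in\mathcal F}\mathcal H\big(a_1(\mathbf W_1,\mathbf P),\dots,a_m(\mathbf W_m,\mathbf P)\big)$.

*Proof.* By Ky Fan's principle, the inner maximum in Eq. (1) is unchanged when $\mathbf H\mathbf H^\top$ is replaced by $\mathbf P\in\mathcal F$. The objective is convex in $\boldsymbol\gamma$ and linear in $\mathbf P$, so the minimax theorem exchanges the two operations. Finally, $\min_{\boldsymbol\gamma\in\Delta}\sum_p\gamma_p^2a_p=\mathcal H(a_1,\dots,a_m)$ by Cauchy–Schwarz. ∎

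Fix a view and drop the index $p$. Let $\lambda_1\ge\dots\ge\lambda_{|U|}$ be the leading eigenvalues of $\mathbf K^{(oo)}$, and set $\lambda_{|U|+1}=0$. Define

$$\alpha(\mathbf P)=\langle\mathbf K^{(oo)},\mathbf P_{OO}\rangle,\qquad g(t)=\sum_{r=1}^{|U|}(\lambda_r-\lambda_{r+1})\min\{r,t\},$$

$$\bar a(\mathbf P)=\Big(\sqrt{\alpha(\mathbf P)}+\sqrt{g(\mathrm{Tr}\,\mathbf P_{UU})}\Big)^2 .$$

Summation by parts gives

$$c_1+\dots+c_r\ge\min\{r,t\}\ \text{ for all } r\le|U|\quad\Longrightarrow\quad\sum_j\lambda_jc_j\ge g(t).\tag{4}$$

The same holds with both inequalities reversed. Shorter sequences are padded with zeros.

**Lemma 2.** *Let $\mathbf P\in\mathcal F$.*

*(i) Every feasible imputation satisfies $a(\mathbf W,\mathbf P)\le\bar a(\mathbf P)$.*

*(ii) Given orthonormal vectors $\mathbf u_1,\dots,\mathbf u_r$ supported on $U$, one can compute a feasible imputation with $a(\mathbf W,\mathbf P)\ge\alpha(\mathbf P)+\sum_{j\le r}\lambda_j\mathbf u_j^\top\mathbf P\mathbf u_j$.*

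*Proof.* (i) Write $\mathbf P=\mathbf Z\mathbf Z^\top$, with row blocks $\mathbf Z_O$ and $\mathbf Z_U$. Then
$$\sqrt{a(\mathbf W,\mathbf P)}=\|(\mathbf K^{(oo)})^{1/2}(\mathbf Z_O+\mathbf W\mathbf Z_U)\|_F\le\sqrt{\alpha(\mathbf P)}+\sqrt{\langle\mathbf K^{(oo)},\mathbf W\mathbf P_{UU}\mathbf W^\top\rangle}.$$
By von Neumann's trace inequality, the last inner product is at most $\sum_j\lambda_jc_j$, where $c_1\ge c_2\ge\cdots$ are the eigenvalues of $\mathbf P_{UU}$. These lie in $[0,1]$, so the reversed form of Eq. (4) applies.

(ii) Extend the $\mathbf u_j$ to an orthonormal basis of $\mathbb R^U$. Let $\mathbf W$ map $\mathbf u_j$ to the $j$-th eigenvector of $\mathbf K^{(oo)}$, so that $\mathbf W^\top\mathbf K^{(oo)}\mathbf W=\sum_j\lambda_j\mathbf u_j\mathbf u_j^\top$. For one of $\pm\mathbf W$, the off-diagonal blocks of Eq. (2) contribute nonnegatively. ∎

Lemmas 1 and 2 give

$$\mathrm{OPT}\le\mathrm{REL}:=\max_{\mathbf P\in\mathcal F}\mathcal H\big(\bar a_1(\mathbf P),\dots,\bar a_m(\mathbf P)\big).\tag{5}$$

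The functions $g$, $\mathcal H$ and $(x,y)\mapsto(\sqrt x+\sqrt y)^2$ are concave and nondecreasing. Hence Eq. (5) is a convex program.

### 3.2 The Proposed Rounding

Let $\mathbf P$ solve Eq. (5). Write $\alpha_p=\alpha_p(\mathbf P)$, $g_p=g_p(\mathrm{Tr}\,\mathbf P_{U_pU_p})$ and $x(S)=\sum_{i\in S}x_i$. Each rounding builds a new matrix $\mathbf P'\in\mathcal F$ and applies Lemma 2(ii) to it.

#### 3.2.1 Rounding with one signed vector

**Theorem 1.** *For $k\ge2$, a deterministic polynomial-time algorithm achieves the factor $k+\kappa$, up to arbitrarily small numerical error, where $\kappa=k^2/(k-1)^2$.*

*Proof.* Let $x_i=P_{ii}$ and $S=\{i:x_i\le\kappa/k\}$. Set $h_i=\pm\sqrt{x_i/x(S)}$ on $S$ and $h_i=0$ elsewhere, with $\mathbf h=\mathbf 0$ if $x(S)=0$. Choose the signs one at a time so that the cross terms added to $\mathbf h^\top\mathbf P\mathbf h$ at each step have a nonpositive sum. Then
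$$\mathbf h^\top\mathbf P\mathbf h\le\sum_ix_ih_i^2\le\kappa/k,\qquad h_i^2\ge x_i/k\quad(i\in S).$$
Put $\boldsymbol\Pi=\mathbf I-\mathbf h\mathbf h^\top$ and $\mathbf P'=\mathbf h\mathbf h^\top+(1-1/k)\boldsymbol\Pi\mathbf P\boldsymbol\Pi$, which lies in $\mathcal F$. For every $\mathbf y$, Cauchy–Schwarz gives
$$\mathbf y^\top\mathbf P\mathbf y\le\Big(\|\mathbf P^{1/2}\boldsymbol\Pi\mathbf y\|+\sqrt{\kappa/k}\,|\mathbf h^\top\mathbf y|\Big)^2\le\Big(\frac k{k-1}+\frac\kappa k\Big)\mathbf y^\top\mathbf P'\mathbf y=\kappa\,\mathbf y^\top\mathbf P'\mathbf y .$$
Thus $\alpha_p(\mathbf P')\ge\alpha_p/\kappa$, and $P'_{ii}\ge1/k$ for $i\notin S$.

For view $p$, list the coordinate vectors of $U_p\setminus S$. Follow them by the normalized restriction of $\mathbf h$ to $U_p$, if it is nonzero. These vectors are orthonormal. Under $\mathbf P'$, each coordinate vector has Rayleigh quotient at least $1/k$, and the restriction of $\mathbf h$ has quotient at least $x(U_p\cap S)/k$.

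Since all $x_i\le1$, the first $r$ quotients sum to at least $\min\{r,x(U_p)\}/k$. Lemma 2(ii) and Eq. (4) now yield $\mathbf W_p$ with
$$a_p(\mathbf W_p,\mathbf P')\ge\frac{\alpha_p}\kappa+\frac{g_p}k\ge\frac{\bar a_p(\mathbf P)}{k+\kappa}.$$
Lemma 1 and Eq. (5) complete the proof. ∎

#### 3.2.2 Rounding with exponential scaling

The second rounding divides weights by independent random variables. This device comes from priority sampling and precision sampling [8], [9].

**Theorem 2.** *Let $s=\max\{2,\min\{\max_p|U_p|,\,m+1\}\}$ and $R=2+(1+1/\ln s)\ln(1+s\ln s)$. For every $k$, a randomized polynomial-time algorithm achieves, up to arbitrarily small numerical error, the factor $(1+\sqrt R)^2$. This factor is $(1+o(1))\ln s$ as $s\to\infty$, and is at most $(1+o(1))\ln n$.*

*Proof.* Choose a vertex $\mathbf x$ of the nonempty polytope
$$\{\mathbf x\in[0,1]^n:\ x([n])=\mathrm{Tr}\,\mathbf P,\ \ x(U_p)=\mathrm{Tr}\,\mathbf P_{U_pU_p}\ \text{for all }p\}.$$
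It has at most $m+1$ fractional coordinates. Let $\delta=1/(s\ln s)$, and let the $\xi_i$ be independent exponential variables of mean one. Define
$$y_i=\frac{x_i}{\xi_i+\delta},\qquad\nu=\frac1k\sum_iy_i,\qquad\mathbf D=\mathrm{diag}\big(\min\{1,y_i/\nu\}\big)\in\mathcal F .$$
The density of $\xi_i$ is at most one, so $\mathbb E\nu\le\int_0^1(\xi+\delta)^{-1}d\xi=\ln(1+1/\delta)$.

For view $p$, list the samples of $U_p$ with $x_i>0$, starting with those that have $x_i=1$. Cut the list into blocks $C_1,C_2,\dots$, closing a block as soon as its mass reaches one. Every block has at most $s$ elements and mass below two. Moreover, $\sum_{j\le r}x(C_j)\ge\min\{r,x(U_p)\}$.

Within a block $C$, the minimum of $\xi_i/x_i$ has mean $1/x(C)$ and is attained at $i$ with probability $x_i/x(C)$. Evaluating $1/y_i$ at that index gives
$$\mathbb E\min_{i\in C}\frac1{y_i}\le\frac{1+\delta s}{x(C)}.$$
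This minimum is nondecreasing in every $\xi_i$, whereas $\nu$ is nonincreasing. By Harris's inequality their covariance is nonpositive. Therefore

$$\mathbb E\frac1{\max_{i\in C}D_{ii}}\le1+\mathbb E\Big[\nu\min_{i\in C}\frac1{y_i}\Big]\le1+\frac{R-2}{x(C)}\le\frac R{x(C)}.\tag{6}$$

Let $t=1/(1+\sqrt R)$ and $\mathbf P'=t\mathbf P+(1-t)\mathbf D$. Apply Lemma 2(ii) to the coordinate vectors that maximize $D_{ii}$ in each block. This gives
$$a_p:=a_p(\mathbf W_p,\mathbf P')\ge t\alpha_p+(1-t)\sum_j\lambda_j\max_{i\in C_j}D_{ii}.$$
The functional $X\mapsto1/\mathbb E[1/X]$ is concave and homogeneous on nonnegative variables, and hence superadditive. By Eqs. (4) and (6),
$$\frac1{\mathbb E[1/a_p]}\ge t\alpha_p+\frac{(1-t)g_p}R\ge\frac{\bar a_p(\mathbf P)}{(1+\sqrt R)^2}.$$
Summing the reciprocals over $p$ and using Lemma 1, we obtain $\mathbb E[1/\mathcal J(\mathbf W)]\le(1+\sqrt R)^2/\mathrm{REL}$. Jensen's inequality finishes the proof. ∎

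### 3.3 Discussion

*Computational complexity:* The algorithms need one convex program, at most one linear program, and one eigendecomposition per view. Finite precision costs a factor $1+\varepsilon$ for any desired $\varepsilon>0$.

*Use with the alternating method:* Either output can initialize the algorithm of [1]. Keeping the best iterate preserves the guarantee, and $\mathrm{REL}$ bounds the remaining distance to the optimum.

## 4 The Hardness Analysis

Call an instance *normalized* if every $\mathbf K_p^{(oo)}$ is centered and has unit diagonal, and every sample is observed in some view. These are the conventions of the experiments in [1].

**Theorem 3.** *For every fixed $k\ge2$ and $\varepsilon\in(0,1)$, approximating Eq. (3) within $k-\varepsilon$ is NP-hard. This holds for normalized instances with rank-one kernels in which each view misses at most $s_0(k,\varepsilon)$ samples and at most $\varepsilon n$ samples have any missing view.*

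The Exponential Time Hypothesis (ETH) [10] implies that 3SAT on $N$ variables has no $2^{o(N)}$-time algorithm.

**Theorem 4.** *Assume ETH. There is $c>0$ such that, when $k$ is part of the input, no deterministic polynomial-time algorithm achieves the factor $c\log n/(\log\log n)^3$, even on normalized instances with rank-one kernels.*

Both proofs create a gap in $\mathrm{OPT}$. Since $\mathcal J(\mathbf W)$ can be evaluated efficiently by Lemma 1, they also apply to algorithms that only output $\mathbf W$. By repetition, they extend to randomized algorithms under NP $\not\subseteq$ BPP and randomized ETH, respectively.

### 4.1 Mixing Label Cover

A *Label Cover instance* is a biregular bipartite multigraph with sides $V$ and $V'$. Each $v\in V$ has a nonempty label set $\Sigma_v$, and the vertices of $V'$ share a label set $\Gamma$. Each edge $e=(v,w)$ carries a map $\pi_e:\Sigma_v\to\Gamma$. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to the label of $w$. The *value* is the largest fraction of edges satisfied by a labeling.

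Expectations refer to a uniform edge $(v,w)$. Call the instance *$\eta$-mixing* if $|V|\ge1/\eta$ and every map $\psi$ from $V$ to a Euclidean space satisfies

$$\mathbb E_w\big\|\mathbb E[\psi(v)\mid w]-\mathbb E\psi(v)\big\|^2\le\eta\,\mathbb E\|\psi(v)\|^2.\tag{7}$$

**Lemma 3.** *In each case below, a 3SAT formula on $N$ variables can be mapped to an $\eta$-mixing instance. The value is one if the formula is satisfiable and at most $\eta$ otherwise.*

*(a) For any fixed $\eta>0$, in polynomial time and with label sets of constant size.*

*(b) For large $N$, with $q=2^{\lceil\sqrt N\rceil}$ and $\eta=q^{-c_0}$ for an absolute constant $c_0>0$, in time $q^{O(\log^3N)}$. Here $|\Gamma|=q\le|V|$, and the degree of $V'$ is a power of two that is at least $q$.*

This lemma uses standard PCP techniques and is proved in Section 5.

### 4.2 The Construction

The construction hashes labels to clusters, in the spirit of Feige's partition systems [11]. It also uses missing sets at many geometric scales, an idea from the hardness of Unique Coverage [12], [13]. The scales are needed because a solution could otherwise concentrate on a few samples that meet most missing sets.

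Fix integers $k\ge2$, $T\ge20$ and $L\ge1$, and put

$$B=T2^L,\qquad\omega=\frac1k+\frac{2\sqrt T}L.$$

Take an $\eta$-mixing instance with $\eta\le(2kB)^{-4}$.

*Samples.* Let $n$ be the least power of two that is at least $2k^2T^2\sum_v|\Sigma_v|$. Group the samples into $n/2$ pairs. Assign a distinct pair to each triple $(v,\ell,c)$ with $v\in V$, $\ell\in\Sigma_v$ and $c\in\mathbb Z_k$. At most $n/T$ samples are assigned. The others are observed in every view.

*Views.* Consider the following random choices, which are independent except that the edges depend on $w$.

1. Choose a scale $j$ uniformly from $\{1,2,4,\dots,2^{L-1}\}$.
2. Choose $w\in V'$ uniformly, and pairwise independent uniform edges $e_i=(v_i,w)$ at $w$, for $i\le2^L$.
3. Choose $f:\Gamma\to\mathbb Z_k$ with uniform, pairwise independent values.
4. Choose a uniform row of a Hadamard matrix of order $n/2$. Extend it to $\boldsymbol\sigma\in\{\pm1\}^n$ by giving opposite signs to the two samples of each pair. Thus $\mathbb E\boldsymbol\sigma\boldsymbol\sigma^\top\preceq2\mathbf I$.

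For step 3, encode $b\in\Gamma$ by bits $b_i$ and use $f(b)=\rho_0+\sum_i\rho_ib_i$ with independent uniform $\rho_i\in\mathbb Z_k$. The sample space for step 2 is specified in Section 4.5.

Each outcome defines a view. Its missing set $U$ consists of the pairs assigned to
$$\big(v_i,\ \ell,\ f(\pi_{e_i}(\ell))\big),\qquad i\le j,\quad\ell\in\Sigma_{v_i},$$
and its observed kernel is $\boldsymbol\sigma_O\boldsymbol\sigma_O^\top$. The instance contains $j$ copies of this view for each of the $m_0$ equally likely outcomes.

The kernels have unit diagonal, and they are centered because $O$ is a union of pairs. A sample belonging to $v$ is observed whenever $j=1$ and $v_1\ne v$. Hence the instance is normalized.

Given $\mathbf P\in\mathcal F$ and an outcome, define
$$A=\frac{|V|}{nj}\max_{\mathbf W}a(\mathbf W,\mathbf P),$$
where the maximum is over the imputations of that view. Different views are imputed separately, so Lemma 1 gives

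$$\mathrm{OPT}=\Lambda\max_{\mathbf P\in\mathcal F}\frac1{\mathbb E[1/A]},\qquad\Lambda=\frac n{m_0|V|}.\tag{8}$$

### 4.3 Completeness

**Lemma 4.** *If the Label Cover value is one, then $\mathrm{OPT}\ge(1-2/T)\Lambda$.*

*Proof.* Let the labels $(\ell_v)$ and $(b_w)$ satisfy every edge. Let column $c$ of $\mathbf H$ equal $|V|^{-1/2}$ on the first sample of each pair $(v,\ell_v,c)$, and zero elsewhere. Put $\mathbf P=\mathbf H\mathbf H^\top$.

Let $j'$ be the number of distinct vertices among $v_1,\dots,v_j$. The set $U$ contains $j'$ samples from the support of the single column $f(b_w)$. Apply Lemma 2(ii) to their normalized indicator. Since $\lambda_1=|O|\ge(1-1/T)n$, we get $A\ge(1-1/T)j'/j$.

Next apply Eq. (7) with $\psi(v)$ the $v$-th coordinate vector. It gives $\Pr[v_i=v_{i'}]\le\eta+1/|V|\le2\eta$ for $i\ne i'$. A union bound yields $\mathbb E[j/j']\le1+2^{3L}\eta\le1+1/T$. The claim follows from Eq. (8). ∎

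### 4.4 Soundness

**Lemma 5.** *If the Label Cover value is at most $\eta$, then $\mathrm{OPT}\le\omega\Lambda/(1-8/T)$.*

*Proof.* Fix $\mathbf P\in\mathcal F$, and let $\mathbf z_1,\dots,\mathbf z_n$ be the columns of $\mathbf P^{1/2}$. Define
$$\mathbf Z_{v,\ell,c}=|V|\sum_{i\in\text{pair }(v,\ell,c)}\mathbf z_i\mathbf z_i^\top,\qquad\mathbf X_v=\frac1k\sum_{\ell,c}\mathbf Z_{v,\ell,c}.$$
Since $\sum_i\mathbf z_i\mathbf z_i^\top=\mathbf P$, we have

$$\mathbb E\mathbf X_v\preceq\mathbf I/k,\qquad\mathbb E\,\mathrm{Tr}\,\mathbf X_v\le1.\tag{9}$$

*Step 1: Removing heavy vertices.* Call $v$ heavy if $\mathrm{Tr}\,\mathbf X_v>B$. The probability that one of $v_1,\dots,v_j$ is heavy is at most $2^L/B=1/T$. Reset all matrices of heavy vertices to zero, which preserves Eq. (9).

For an edge $e=(v,w)$, let
$$\mathbf Y_e=\sum_\ell\mathbf Z_{v,\ell,f(\pi_e(\ell))}.$$
Then $\mathbb E_f\mathbf Y_e=\mathbf X_v$. If none of $v_1,\dots,v_j$ is heavy, then

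$$|V|\,\|\mathbf P_{UU}\|=|V|\,\Big\|\sum_{i\in U}\mathbf z_i\mathbf z_i^\top\Big\|\le\Big\|\sum_{i\le j}\mathbf Y_{e_i}\Big\|.\tag{10}$$

*Step 2: Bounding the conditional mean.* Let $\bar{\mathbf Y}=\mathbb E[\mathbf Y_e\mid w,f]$. We can write
$$\bar{\mathbf Y}=\sum_{b\in\Gamma}\mathbf Q_{w,b,f(b)},\qquad\mathbf Q_{w,b,c}=\mathbb E\Big[\sum_{\ell:\,\pi_e(\ell)=b}\mathbf Z_{v,\ell,c}\ \Big|\ w\Big].$$
Define
$$\theta_v(\ell)=\frac1{kB}\sum_c\mathrm{Tr}\,\mathbf Z_{v,\ell,c},\qquad\theta_w(b)=\frac1{kB}\sum_c\mathrm{Tr}\,\mathbf Q_{w,b,c}.$$
Each has total mass at most one, and $\theta_w(b)=\mathbb E[\theta_v(\pi_e^{-1}(b))\mid w]$.

Label all vertices independently according to these weights, assigning any leftover probability arbitrarily. The expected fraction of satisfied edges is at least $\mathbb E_w\sum_b\theta_w(b)^2$. This quantity is therefore at most $\eta$.

A PSD matrix has Frobenius norm at most its trace. Pairwise independence of $f$ thus gives
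$$\mathbb E\big\|\bar{\mathbf Y}-\mathbb E[\mathbf X_v\mid w]\big\|_F^2\le\mathbb E\sum_b\|\mathbf Q_{w,b,f(b)}\|_F^2\le k^2B^2\,\mathbb E_w\sum_b\theta_w(b)^2\le k^2B^2\eta.$$
Eq. (7) gives $\mathbb E\|\mathbb E[\mathbf X_v\mid w]-\mathbb E\mathbf X_v\|_F^2\le B^2\eta$. Combining these bounds with Eq. (9),

$$\mathbb E\|\bar{\mathbf Y}\|\le\frac1k+2kB\sqrt\eta\le\frac1k+\frac1L.\tag{11}$$

*Step 3: Averaging over scales.* Let $y=\mathrm{Tr}\,\mathbf Y_e$ for a uniform edge. Its distribution does not depend on $j$, and $\mathbb Ey\le1$. Summing geometric series over the $L$ scales gives

$$\mathbb E\big[j\,\mathbb 1\{y>Tj/L\}\big]=\frac1L\,\mathbb E\sum_{j<yL/T}j\le\frac2T,\tag{12}$$

$$\mathbb E\Big[\frac{y^2}j\mathbb 1\{y\le Tj/L\}\Big]=\frac1L\,\mathbb E\Big[y^2\sum_{j\ge yL/T}\frac1j\Big]\le\frac{2T}{L^2}.\tag{13}$$

Let $\mathbf Y_i'=\mathbf Y_{e_i}\mathbb 1\{\mathrm{Tr}\,\mathbf Y_{e_i}\le Tj/L\}$. Given $(j,w,f)$, these matrices are pairwise independent. Their common mean $\bar{\mathbf Y}'$ satisfies $\mathbf 0\preceq\bar{\mathbf Y}'\preceq\bar{\mathbf Y}$. By Eq. (13),
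$$\mathbb E\Big\|\frac1j\sum_{i\le j}\mathbf Y_i'-\bar{\mathbf Y}'\Big\|_F^2\le\frac{2T}{L^2}.$$
Together with Eq. (11), this yields

$$\mathbb E\Big\|\frac1j\sum_{i\le j}\mathbf Y_i'\Big\|\le\frac1k+\frac{1+\sqrt{2T}}L\le\omega.\tag{14}$$

Let $\mathcal G$ be the event that, for all $i\le j$, the vertex $v_i$ is not heavy and $\mathbf Y_i'=\mathbf Y_{e_i}$. Step 1 and Eq. (12) give $\Pr[\mathcal G]\ge1-3/T$.

*Step 4: Bounding the objective.* The completed kernel is the outer product of the vector $(\boldsymbol\sigma_O,\mathbf W^\top\boldsymbol\sigma_O)$ with itself, and $\|\mathbf W^\top\boldsymbol\sigma_O\|^2\le n$. Hence
$$\sqrt{a(\mathbf W,\mathbf P)}\le\sqrt{\alpha(\mathbf P)}+\sqrt{n\|\mathbf P_{UU}\|}.$$
As $\boldsymbol\sigma$ is independent of $U$, we have $\mathbb E\alpha(\mathbf P)\le2\,\mathrm{Tr}\,\mathbf P\le2k$. Minkowski's inequality and Eqs. (10) and (14) give
$$\sqrt{\mathbb E[A\mathbb 1_{\mathcal G}]}\le\sqrt{2k|V|/n}+\sqrt\omega\le(1+1/T)\sqrt\omega.$$
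The last step uses $n\ge2k^2T^2|V|$ and $\omega\ge1/k$. By Cauchy–Schwarz,
$$\mathbb E[1/A]\ge\frac{\Pr[\mathcal G]^2}{\mathbb E[A\mathbb 1_{\mathcal G}]}\ge\frac{(1-3/T)^2}{(1+1/T)^2\,\omega}\ge\frac{1-8/T}\omega.$$
Eq. (8) completes the proof. ∎

### 4.5 Proofs of the Lower Bounds

By Lemmas 4 and 5, the two cases differ by a factor of at least

$$\Big(1-\frac{10}T\Big)\Big(\frac1k+\frac{2\sqrt T}L\Big)^{-1}.\tag{15}$$

*Proof of Theorem 3.* Take $L=T\ge1/\varepsilon$ so large that Eq. (15) exceeds $k-\varepsilon$. Apply Lemma 3(a) with $\eta=(2kB)^{-4}$, and choose the edges in step 2 fully independently. All parameters are constants, so the reduction runs in polynomial time. Each view misses at most $2^L\max_v|\Sigma_v|$ samples, and at most $n/T\le\varepsilon n$ samples are ever missing. ∎

*Proof of Theorem 4.* Apply Lemma 3(b), and take $T=20$ and $k=L=\lfloor(c_0/8)\log_2q\rfloor$. Then $\eta\le(2kB)^{-4}$ for large $N$.

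For step 2, identify the edges at $w$ with a finite field, and evaluate a uniformly random affine function at $2^L$ distinct points. Step 3 has $k^{1+\log_2q}=q^{O(\log N)}$ outcomes. The whole instance is therefore built in time $q^{O(\log^3N)}=2^{o(N)}$.

Eq. (15) is at least $L/20=\Omega(\log q)$. Since $q\le n\le q^{O(\log^3N)}$, we have $\log N=O(\log\log n)$ and $\log q=\Omega(\log n/(\log\log n)^3)$. For small enough $c$, an algorithm achieving the stated factor would decide 3SAT in time $2^{o(N)}$. ∎

## 5 Constructing Mixing Label Cover

### 5.1 Proof of Lemma 3(a)

The PCP theorem and parallel repetition [14], [15], in the regular form of [11], give the following. For every $\eta>0$, 3SAT reduces in polynomial time to distinguishing value one from value at most $\eta$ on biregular instances with constant-size label sets.

To obtain mixing, we add dummy questions, as in [16], [17]. Let $V_0$ be the left side of such an instance, with $|V_0|\ge2$. Put $t=\lceil1/\eta\rceil$ and $V=V_0^t$. A label of a tuple is a tuple of labels. For each position $i$ and original edge $(u,w)$, join $w$ to every tuple whose $i$-th entry is $u$, and apply the original constraint to the $i$-th label.

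The new instance is biregular. Its value equals the original value, since fixing $i$ and the other entries turns any labeling into a labeling of the original instance.

For a uniform tuple $v$, let $\psi_i(u)=\mathbb E[\psi(v)\mid v_i=u]-\mathbb E\psi$. The variables $\psi_i(v_i)$ are projections of $\psi$ onto mutually orthogonal subspaces, so $\sum_i\mathbb E\|\psi_i\|^2\le\mathbb E\|\psi\|^2$. By Jensen's inequality, the left side of Eq. (7) is at most $\frac1t\sum_i\mathbb E\|\psi_i\|^2\le\eta\,\mathbb E\|\psi\|^2$. Finally, $|V|\ge2^t\ge1/\eta$. ∎

### 5.2 Proof of Lemma 3(b)

We use the standard manifold-versus-point construction (see [18], [19]) and verify its size and mixing. The one external ingredient is the line-versus-point test, in the form of [20, Theorem 1.5].

**Low-degree test.** *There is an absolute constant $\tau\in(0,1]$ with the following property. Let $(d/q)^\tau<\epsilon<1/2$. Suppose that a function $F:\mathbb F_q^D\to\mathbb F_q$ and an assignment of polynomials of degree at most $d$ to lines agree, with probability at least $2\epsilon$, on a random point of a random line. Then $F$ agrees with some polynomial of total degree at most $d$ on at least an $\epsilon$ fraction of the points.*

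*Arithmetization.* By padding, assume $N=2^r$, and index the variables by $\{0,1\}^r$. Let $M=3r+3$ and $d=3M$. Write $z\in\mathbb F_q^M$ as $(z^1,z^2,z^3,\beta_1,\beta_2,\beta_3)$ with $z^i\in\mathbb F_q^r$. Let $\varphi$ be the multilinear polynomial that indicates, on Boolean inputs, whether the formula contains the clause "variable $z^i$ equals $\beta_i$ for some $i\le3$".

If $G_0$ is the multilinear extension of a satisfying assignment, then

$$\varphi(z)\prod_{i=1}^3\big(G_0(z^i)-\beta_i\big)=\sum_{i=1}^Mz_i(z_i-1)G_i(z)\tag{16}$$

for some polynomials $G_i$ of degree at most $2M$. This is because the left side has degree at most $2M$ and vanishes on $\{0,1\}^M$.

Fix distinct field elements $t_0,\dots,t_{M+3}$. Interpolation gives one polynomial $G$ on $\mathbb F_q^{M+1}$, of degree at most $d$, with $G_0=G(t_0,\cdot,0)$ and $G_i=G(t_i,\cdot)$ for $1\le i\le M$. The *test at $z$* checks Eq. (16) from the values of $G$ at $M+3$ points $p_1(z),\dots,p_{M+3}(z)$.

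Suppose that the formula is unsatisfiable. Then no $G$ makes Eq. (16) a polynomial identity, since the Boolean values of $G_0$ would satisfy every clause. By the Schwartz–Zippel lemma, each $G$ of degree at most $d$ passes for at most a $4d/q$ fraction of the $z$.

*The instance.* Let $V'=\mathbb F_q^{M+1}$ and $\Gamma=\mathbb F_q$. A left vertex is a triple $v=(z,x,y)$ with $z\in\mathbb F_q^M$ and $x,y\in V'$. Let $C_v$ be the curve of degree at most $M+3$ with $C_v(t_0)=x$ and $C_v(t_i)=p_i(z)$ for $i\ge1$. Put $S_v(t,u)=C_v(t)+uy$.

Fix a set $\Theta$ of $q/2$ field elements that avoids all $t_i$. Each $(t,u)\in\Theta\times\mathbb F_q$ gives an edge from $v$ to $w=S_v(t,u)$.

A label of $v$ is a polynomial $\ell(t,u)$, of degree at most $d(M+3)$ in $t$ and at most $d$ in $u$, whose values $\ell(t_i,0)$ for $i\ge1$ pass the test at $z$. Such labels exist, since both sides of Eq. (16) can be made zero. The edge $(t,u)$ maps $\ell$ to $\ell(t,u)$.

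The instance has size $q^{O(M^3)}$. If the formula is satisfiable, the labels $G\circ S_v$ and $G(w)$ satisfy every edge.

*Mixing.* The coefficient $\mu(t)$ of $x$ in $C_v(t)$ is nonzero on $\Theta$. For fixed $(z,t,u)$, the pair $(w,y)$ is therefore uniform. Hence the graph is biregular, with right degree $q^{2M+3}/2$.

For fixed $(t,u)$ and $(t',u')$, the corresponding endpoints at a random $v$ are independent and uniform unless $\mu(t)u'=\mu(t')u$. This exception has probability $1/q$. Averaging from $V'$ to $V$ thus has squared operator norm at most $1/q$ on mean-zero functions, and so does its adjoint. Applying this coordinatewise proves Eq. (7) with constant $1/q$.

*Soundness.* Suppose that the formula is unsatisfiable. Fix labels $(\ell_v)$ and $F:V'\to\mathbb F_q$, and let $\epsilon=q^{-\tau/2}$. For large $N$, we have $(d/q)^\tau<\epsilon<1/2$ and $(d+1)/q\le\epsilon/2$.

We build a list of polynomials of degree at most $d$, starting from the empty list. Call $w$ *explained* if some listed polynomial equals $F$ at $w$. Suppose that at least a $3\epsilon$ fraction of the edges are satisfied and end at unexplained points. Define $F'(w)=w_1^{d+1}$ at explained points and $F'=F$ elsewhere.

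The event $y=0$ has probability at most $\epsilon$. Conditioned on $y\ne0$, the line $S_v(t,\cdot)$ is uniform, $w$ is uniform on it, and $\ell_v(t,\cdot)$ has degree at most $d$. Choosing the best such polynomial for each line makes $F'$ pass the low-degree test with probability at least $2\epsilon$.

Some polynomial $G$ of degree at most $d$ therefore agrees with $F'$ on an $\epsilon$ fraction of the points. It agrees with $w_1^{d+1}$ on at most an $\epsilon/2$ fraction. Adding $G$ to the list thus explains at least an $\epsilon/2$ fraction of new points, so the process stops with at most $2/\epsilon$ polynomials.

Fix a listed $G$. The identity $\ell_v=G\circ S_v$ forces $G$ to pass the test at $z$, so it has probability at most $4d/q$. Otherwise the two polynomials agree on at most a $(2d(M+3)+d)/q$ fraction of $\Theta\times\mathbb F_q$. In total, $\Pr[\ell_v(t,u)=G(w)]\le2d^2/q$.

The value is therefore at most $3\epsilon+4d^2/(\epsilon q)$, which is at most $q^{-\tau/3}$ for large $N$. This proves the lemma with $c_0=\tau/3$. ∎

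## 6 Conclusion

This paper bounds how much any efficient solver for incomplete MKA maximization can achieve in the worst case. Unless P = NP, the approximation threshold for fixed $k\ge2$ lies between $k$ and $k+1+O(1/k)$. For unrestricted $k$, it is $(\log n)^{1-o(1)}$ under randomized ETH.

The results concern the objective value under the orthogonal imputation in Eq. (2), and make no claim about clustering accuracy on particular datasets. The hard instances use many views, which Theorem 2 shows is necessary for a large hardness factor. The additive gap for fixed $k$ and the $(\log\log n)^3$ gap for unrestricted $k$ remain open.
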